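# Replication-Robust Payoff-Allocation without Withholding Revenue

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning marketplaces must divide a buyer's fee among sellers who can copy their data and trade under several names. In submodular markets, Han et al. deter copying by reweighting marginal contributions, which can leave most of the fee undistributed. We ask how much must be withheld. Every additive replication-robust allocation pays an exponentially small share in a market where no two sellers are nearly identical. Without additivity, this loss disappears. We construct an anonymous allocation that sees only coalition values, resists copying, splitting, subsampling and recoding, and pays the entire fee unless three sellers are exact replicas. If at most $m$ sellers are mutual replicas, it pays a share of at least $m/2^{m-1}$, which is optimal. We then determine the cost of stability: among allocations that resist these attacks and are $L$-Lipschitz in the coalition values, the best share in $\delta$-separated markets is $\Theta(\min\{1,L\delta\})$ for $L\ge 24$. Stability also bounds the gain from approximate attacks in approximately submodular markets, independently of the number of false identities.

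## 1 Introduction

A data marketplace trains a model on the datasets of several sellers, charges a buyer for its accuracy, and passes the fee to the sellers. The Shapley value distributes the whole fee, but it rewards a seller for submitting one dataset under many names. Han et al. [7] characterise the weighted sums of marginal contributions that remove this incentive in submodular games. Their examples are Leave-one-out, the Banzhaf value and a Robust Shapley value.

None of these is efficient, and some loss is unavoidable [1]. When $m$ anonymous sellers hold identical data, at most a share $m/2^{m-1}$ can be paid [13]. This argument, however, concerns markets that already contain exact replicas. It leaves a basic question open: *how much of its revenue must a replication-robust market withhold when its sellers hold different data?*

Deleting duplicates does not settle the question, since a seller can submit overlapping subsets instead of copies. We therefore allow arbitrary datasets derived from the attacker's own. Because accuracies are measured with error, we also want small changes in coalition values to cause small changes in payoffs. Our contributions are as follows:

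1. We show that additivity forces a robust market to withhold almost everything, even when the sellers are far from being replicas (Section 3.3).
2. We give an allocation that resists all derived-data attacks and attains the optimal share $m/2^{m-1}$, where $m$ counts only exact replicas (Section 4.1).
3. We determine the trade-off between payout and stability up to constant factors, and extend robustness to approximately submodular markets (Section 4.2).
4. We show that some preference for larger sellers is necessary, and that a stable allocation can approach the resulting bound (Section 4.3).

Our main allocations can be sampled with $O(n^2)$ coalition evaluations for $n$ sellers (Section 5). All proofs are in the appendix.

## 2 Background

**Cooperative Games.** A game $G=(N,v)$ has $n=|N|$ players and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $v(A\mid S)=v(A\cup S)-v(S)$ and omit braces around singletons, so $v(i\mid S)$ is the marginal contribution of $i$ to $S$. We set $\|v\|=\max_S|v(S)|$.

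**Solution Concepts.** A solution concept $\varphi$ assigns payoffs $0\le\varphi_i(v)\le v(N)$ in each game under consideration. It is always assumed *anonymous*: renaming the players only renames their payoffs. We use four further properties:

- **(A1) Budget-feasibility:** $\sum_i\varphi_i(v)\le v(N)$.
- **(A2) Efficiency:** $\sum_i\varphi_i(v)=v(N)$.
- **(A3) Additivity:** $\varphi(v+\tilde v)=\varphi(v)+\varphi(\tilde v)$.
- **(A4) $L$-stability:** $|\varphi_i(v)-\varphi_i(\tilde v)|\le L\|v-\tilde v\|$ for every $i$ and any two games on the same players. The constant $L$ does not depend on $n$.

The Shapley, Banzhaf, Leave-one-out and Robust Shapley values are all additive and 2-stable.

## 3 Data Market Game and Derived Data

### 3.1 The Market Game

As in [7], the players are sellers and $v(S)$ is the accuracy gained by training on the data of $S$. The fee is $v(N)$.

**Assumption 3.1.** A *market game* is monotone and submodular: $v(i\mid S)\ge v(i\mid S')\ge0$ whenever $S\subseteq S'$.

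Games are market games unless stated otherwise. A seller is *null* if $v(i)=0$. Sellers $i,j$ are *replicas* if $v(i\mid j)=v(j\mid i)=0$. This is an equivalence relation, and replicas are interchangeable in every coalition. Let $m_i$ be the size of the replica class of $i$. The *multiplicity* of a market is the largest $m_i$ among non-null sellers, or 1 if there are none.

**Definition 3.1 (Separation).** For $\delta\in(0,1]$, seller $i$ is *$\delta$-separated* if
$$\max\{v(i\mid j),\,v(j\mid i)\}\ge\delta\, v(i)\qquad\text{for all } j\ne i.$$
A market is $\delta$-separated if all its sellers are.

Equivalently, the more valuable seller of each pair keeps a $\delta$ fraction of its value when added to the other. A seller may still be entirely redundant given two others.

### 3.2 Derivation Attacks

**Definition 3.2 (Derivation Attack).** Seller $i$ leaves the market and enters under a finite nonempty set $R$ of new identities. There is a market game $u$ on $N\cup R$ that extends $v$ and satisfies $u(R\mid i)=0$. The *induced game* $w$ is the restriction of $u$ to $(N\setminus i)\cup R$.

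Thus the submitted datasets add nothing to the original, and are otherwise arbitrary. The replication attack of [7] is the case in which every identity is a replica of $i$ in $u$. Splitting a dataset and withholding part of it are other cases.

**Definition 3.3 (Robustness).** A solution concept is *derivation-robust* if $\sum_{q\in R}\varphi_q(w)\le\varphi_i(v)$ for every derivation attack. It is *replication-robust* if this holds for every replication attack.

The first requirement is strictly stronger. A lone seller of two bits, worth $1/2$ each, can submit the bits and their XOR separately. Then $w(S)=\min\{|S|,2\}/2$, and its total Banzhaf payoff rises from $1$ to $9/8$.

### 3.3 The Cost of Additivity

The first bound is the halving argument of Mazorra and Della Penna [13], stated for market games.

**Lemma 3.1.** If $\varphi$ is replication-robust, then $\varphi_i(v)\le2^{1-m_i}v(N)$.

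Additivity carries this loss into markets without replicas.

**Theorem 3.1.** The market $v(S)=1-2^{-|S|}$ on $n$ sellers is $\frac12$-separated. Every additive replication-robust solution concept pays a total of at most $n(3/4)^{n-1}$ in it.

In this market, each seller covers an independent random half of the validation set.

## 4 Optimal Replication-Robust Payouts

### 4.1 Definitions and General Results

Like the Shapley value, our allocation pays marginal contributions along a random order. The distribution of the order depends on the game. Define the *novelty* of seller $i$ by
$$r_i=\min\{v(i\mid S): S\subseteq N\setminus i,\ |S|\le1\}.$$

**Definition 4.1 (Novelty-Order Value).** Draw an independent uniform number in $[0,1]$ for each replica class, and let $U_i$ be the number of the class of $i$. Give seller $i$ the score
$$X_i=v(i)+r_iU_i.$$
Its predecessors $P_i$ are the sellers $j$ for which $(X_j,U_j)$ is lexicographically greater than $(X_i,U_i)$. Its payoff is
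$$\psi_i(v)=2^{1-m_i}\,\mathbb E\big[v(i\mid P_i)\big].$$

The width $r_i$ is chosen so that extra identities bring no useful extra draws. Let $p$ be the attacker's most valuable identity. Every other identity $q$ scores at most
$$w(q)+w(q\mid p)\le w(p)+w(q\mid p)\le v(i).$$
Only $p$ can exceed the lowest score that the seller would have drawn honestly, and its novelty is at most $r_i$.

**Theorem 4.1 (Optimal payout).** The value $\psi$ is budget-feasible and derivation-robust. In every market of multiplicity $m$,
$$\sum_i\psi_i(v)\ge\frac{m}{2^{m-1}}\,v(N).$$
In particular, it is efficient when $m\le2$. For each $m$, no replication-robust solution concept guarantees a larger share.

If all sellers have the same stand-alone value and the same positive novelty, the order is uniform and $\psi$ is the Shapley value.

### 4.2 Stability

When novelties are small, a small measurement error can reverse the order. We control this by capping payments. For $K\ge1$ and $j\neq i$, let
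$$c_{ij}=K\,v(i\mid j)+\big[v(i)+v(i\mid j)-v(j)\big]_+,\qquad c_i=\min_{j\ne i}c_{ij},$$
where $[x]_+=\max\{x,0\}$, and $c_i=\infty$ if $n=1$. The *capped novelty-order value* is
$$\psi^K_i(v)=\mathbb E\big[\min\{c_i,\ v(i\mid P_i)\}\big].$$

An attacker receives a separate cap for each identity. The bracketed term prevents it from gaining by this: any value that it keeps back for later identities is deducted from the cap of its first one.

**Theorem 4.2 (Stable payout).** For every $K\ge1$:

1. $\psi^K$ is budget-feasible and derivation-robust.
2. $\psi^K$ is $(8K+16)$-stable.
3. $v(i\mid N\setminus i)\le\psi^K_i(v)\le\psi_i(v)\le v(i)$ for every seller.
4. $\psi^K_i(v)\ge\min\{1,K\delta/2\}\,\psi_i(v)$ for every $\delta$-separated seller.

In particular, $\psi^{2/\delta}$ is efficient in every $\delta$-separated market.

No solution concept improves the dependence on $\delta$.

**Theorem 4.3.** Let $\varphi$ be $L$-stable.

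1. If $\varphi$ is derivation-robust and pays at least $\rho\,v(N)$ in every $\delta$-separated market, then $\rho\le L\delta/(1+\delta)$.
2. If $\varphi$ is merely replication-robust and is efficient in every $\delta$-separated market, then $L\ge1/(6\delta)$.

Taking $K=(L-16)/8$ or $K=2/\delta$ in Theorem 4.2 gives the following.

**Corollary 4.1.** Consider budget-feasible, derivation-robust solution concepts. For $L\ge24$, the best share that an $L$-stable one can guarantee in $\delta$-separated markets lies between $\min\{1,L\delta/48\}$ and $\min\{1,L\delta\}$. The least stability constant compatible with efficiency in these markets lies between $1+1/\delta$ and $16(1+1/\delta)$.

Measured accuracies are only approximately submodular [7]. For any set function $f$ with $f(\emptyset)=0$, let $\Pi f$ be a market game nearest to $f$ in $\|\cdot\|$. The nearest games form a nonempty compact convex set, and we choose its unique element of least Euclidean norm. Paying $\varphi(\Pi f)$ extends $\varphi$ anonymously to all such $f$.

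**Theorem 4.4 (Approximate markets).** Let $\varphi$ be derivation-robust and $L$-stable. Suppose that the accuracy function $f$ on $N\cup R$ is within $\varepsilon$ of a market game, and that $f(R\mid i)\le\eta$. Let $g$ and $g'$ be its restrictions to $N$ and $(N\setminus i)\cup R$. Then
$$\sum_{q\in R}\varphi_q(\Pi g')\le\varphi_i(\Pi g)+L(6\varepsilon+\eta).$$

The bound depends on neither $n$ nor $|R|$. The projection changes the available fee by at most $\varepsilon$.

### 4.3 Designing Allocations Closer to the Shapley Value

The novelty order favours sellers with large stand-alone values. Some preference of this kind is necessary, but it can be made milder.

Let $\ell_j=v(j\mid N\setminus j)$. If all $\ell_j$ are positive, let the sellers arrive at independent exponential times with rates $\ell_j$. Write $\chi_i$ for the expected marginal contribution of $i$ on arrival. This is the proportional Shapley value [2] of the dual game $v(N)-v(N\setminus S)$. It equals the Shapley value when all $\ell_j$ agree.

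**Theorem 4.5.**

1. Suppose that two sellers share data worth $\sigma\geq 0$ and hold exclusive data worth $kb$ and $b$, where $b>0$ and $k$ is a positive integer. Let $\varphi$ be budget-feasible, derivation-robust, and efficient in $\frac{b}{b+\sigma}$-separated markets. Then
$$\varphi_2\le b+\frac{\sigma}{k+1}=\chi_2.$$
2. Fix $\delta,\tau,\gamma\in(0,1)$ and consider markets with $v(N)\le1$. There is a budget-feasible, derivation-robust solution concept that is efficient in all $\delta$-separated markets and pays each seller within $\gamma$ of $\chi_i$ whenever $\min_j\ell_j\ge\tau$. It is $L$-stable for
$$L=16+16/\delta+4\tau^{-2}\ln(1/\gamma).$$

## 5 Efficient Computation

The scores and caps use only coalitions of one or two sellers.

**Algorithm 1: Sampling the capped novelty-order value**

*Input:* sellers $N$, cap parameter $K$, number of samples $T$.

*Step 1.* Evaluate all singletons and pairs. Compute the replica classes, novelties and caps.

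*Step 2.* Repeat $T$ times: draw the scores, sort the classes, evaluate the prefixes of the order, and record $\min\{c_i,v(i\mid P_i)\}$ for every $i$.

*Output:* each seller's average recorded payment.

The algorithm uses at most $n(n+1)/2+Tn$ evaluations. It is unbiased, so it is derivation-robust in expectation even for $T=1$. In a $\delta$-separated market with $K\ge2/\delta$, every sample distributes exactly $v(N)$ (Appendix A.3).

Each recorded payment lies in $[0,v(i)]$. By Hoeffding's inequality, $T\ge\ln(2n/\beta)/(2\xi^2)$ samples estimate every $\psi_i^K$ within $\xi v(i)$ with probability at least $1-\beta$. These counts assume access to a market game. We make no efficiency claim for the projection $\Pi$.

## 6 Examples

Table 1 evaluates closed forms in the market of Theorem 3.1. There, Leave-one-out pays $n2^{-n}$ in total and the Banzhaf value pays $\frac n2(3/4)^{n-1}$.

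*Table 1: Share of the fee distributed when $v(S)=1-2^{-|S|}$, rounded.*

| Allocation | $n=10$ | $n=20$ | $n=50$ |
|---|---|---|---|
| Leave-one-out | 0.0098 | $1.9\cdot10^{-5}$ | $4.4\cdot10^{-14}$ |
| Banzhaf | 0.38 | 0.042 | $1.9\cdot10^{-5}$ |
| Upper bound for all additive robust allocations, including Robust Shapley | 0.75 | 0.085 | $3.8\cdot10^{-5}$ |
| $\psi$, and $\psi^K$ with $K=4$ | **1** | **1** | **1** |

For $n=20$, both $\psi$ and the Shapley value pay an honest seller about $0.05$. Under the Shapley value, replication raises this towards $0.5$ [7, Theorem 4.3]. Under $\psi$, a seller who submits two copies loses its novelty, is placed last, and receives $2^{-20}$ in total.

## 7 Related Work

Our setting is that of Han et al. [7], whose journal version [8] names partial redundancy as a future direction. Agarwal et al. [1] identified the conflict between anonymity, efficiency and replication-robustness, and discounted Shapley payoffs using a similarity measure. Falconer et al. [6] obtain robustness in analytics markets by changing how coalitions are valued. Mazorra and Della Penna [13] proved that $m/2^{m-1}$ is the optimal payout when $m$ indistinguishable identities share a reward. The upper bound in Theorem 4.1 and our discount within a replica class are theirs. We attain their bound in every submodular market, with $m$ counting exact replicas rather than all sellers.

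Several defences use information beyond the values of seller coalitions. Ohta et al. [14] use values of individual skills. Lee et al. [12] sum the Shapley values of individual data points, which protects against repartitioning a fixed dataset. Burnat and Davidson [5] cluster submissions using provenance or similarity evidence, and are exactly robust to attacks that preserve the clusters and their representatives. These approaches do not need submodularity. We assume it, and in return need no evidence about the submissions.

Knudsen and Østerdal [10] prove possibility and impossibility results for merging- and splitting-proof core allocations, including in convex games, the duals of submodular games. We make no novelty claim for the bare compatibility of efficiency and splitting-proofness on a restricted domain. Our results concern the optimal payout over all market games and its dependence on stability. Yokoo et al. [16] used submodularity to rule out false-name bids in VCG auctions.

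Random-order values are classical [9, 15]. The value $\chi$ comes from Béal et al. [2], and Besner [4] characterised their value through a restricted form of player splitting. Continuity in the presence of near-clones is studied for weights on metric spaces in [3], and Lipschitz allocations for optimisation games in [11].

## 8 Conclusions

A robust submodular data market can distribute its whole revenue unless three sellers are exact replicas. Requiring stability extends the loss to near-replicas, at the rate $\Theta(\min\{1,L\delta\})$ for the share paid. Requiring additivity makes that share exponentially small even for well-separated sellers. Our guarantees concern attacks by one owner, whatever the others submit. They do not cover mergers between owners, and we have not tested the allocations on trained models.

## References

[1] Agarwal, A., Dahleh, M., and Sarkar, T. A marketplace for data: An algorithmic solution. In *ACM Conference on Economics and Computation*, pp. 701–726, 2019.

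[2] Béal, S., Ferrières, S., Rémila, E., and Solal, P. The proportional Shapley value and applications. *Games and Economic Behavior*, 108:93–112, 2018.

[3] Berriaud, D. and Wattenhofer, R. Clone-robust weights in metric spaces: Handling redundancy bias in benchmark aggregation. In *AAMAS*, 2026.

[4] Besner, M. Axiomatizations of the proportional Shapley value. *Theory and Decision*, 86, 2019.

[5] Burnat, F. A. D. and Davidson, B. I. Quotient semivalues for false-name-resistant data attribution. arXiv:2605.07663, 2026.

[6] Falconer, T., Kazempour, J., and Pinson, P. Towards replication-robust analytics markets. arXiv:2310.06000, 2023.

[7] Han, D., Tople, S., Rogers, A., Wooldridge, M., Ohrimenko, O., and Tschiatschek, S. Replication-robust payoff-allocation with applications in machine learning marketplaces. arXiv:2006.14583, 2020.

[8] Han, D., Wooldridge, M., Rogers, A., Ohrimenko, O., and Tschiatschek, S. Replication robust payoff allocation in submodular cooperative games. *IEEE Transactions on Artificial Intelligence*, 2023.

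[9] Kalai, E. and Samet, D. On weighted Shapley values. *International Journal of Game Theory*, 16:205–222, 1987.

[10] Knudsen, P. H. and Østerdal, L. P. Merging and splitting in cooperative games: Some (im)possibility results. *International Journal of Game Theory*, 41(4):763–774, 2012.

[11] Kumabe, S. and Yoshida, Y. Lipschitz continuous allocations for optimization games. In *ICALP*, 2024.

[12] Lee, K., Liu, Z., Tang, W., and Zhang, Y. Faithful group Shapley value. arXiv:2505.19013, 2025.

[13] Mazorra, B. and Della Penna, N. The cost of Sybils, credible commitments, and false-name proof mechanisms. arXiv:2301.12813, 2023.

[14] Ohta, N., Conitzer, V., Satoh, Y., Iwasaki, A., and Yokoo, M. Anonymity-proof Shapley value: Extending Shapley value for coalitional games in open environments. In *AAMAS*, 2008.

[15] Weber, R. J. Probabilistic values for games. In *The Shapley Value*, pp. 101–119. Cambridge University Press, 1988.

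[16] Yokoo, M., Sakurai, Y., and Matsubara, S. The effect of false-name bids in combinatorial auctions: New fraud in internet auctions. *Games and Economic Behavior*, 46(1):174–188, 2004.

## Appendix A: Proofs

Section A.1 treats additive allocations, A.2 the novelty-order value, A.3 its capped version, A.4 the limits and consequences of stability, and A.5 the comparison with the Shapley value.

We use one construction repeatedly. Given a market game, let each new player stand for a set of old players, and value a coalition by the union of its sets. The result is a market game, since $v(A\mid S)$ is nonnegative and nonincreasing in $S$.

In particular, let $w/R$ be the game in which the players $R$ of $w$ are merged into one player $i$. Adding a player for $R$ to $w$ gives the extension required by Definition 3.2. Hence $w$ arises from $w/R$ by an attack, and every derivation-robust $\varphi$ satisfies
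$$\sum_{q\in R}\varphi_q(w)\le\varphi_i(w/R).\tag{1}$$

Throughout, $\theta(m)=m2^{1-m}$. This is nonincreasing on the positive integers, with $\theta(1)=\theta(2)=1$.

### A.1 Proofs for Section 3.3

**Proof of Lemma 3.1.** The case $m_i=1$ holds by the definition of a solution concept. Otherwise, delete another member $j$ of the class of $i$ to obtain a game $v^-$ with the same total value. The game $v$ arises from $v^-$ when $i$ replicates once. Anonymity and robustness give
$$2\varphi_i(v)=\varphi_i(v)+\varphi_j(v)\le\varphi_i(v^-).$$
The claim follows by induction on $m_i$. ∎

**Proof of Theorem 3.1.** We have $v(i)=1/2$ and $v(i\mid j)=1/4$, which gives the separation.

For $T\subseteq N$, let $o_T(S)$ be 1 if $S$ meets $T$ and 0 otherwise. These are market games, and $2^nv=\sum_To_T$. In $o_T$, the members of $T$ are mutual replicas, as are the members of $N\setminus T$. By Lemma 3.1, the total paid in $o_T$ is at most $\theta(|T|)+\theta(n-|T|)$. Additivity gives
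$$\sum_i\varphi_i(v)\le2^{1-n}\sum_{m=0}^n\binom nm m2^{1-m}=2^{1-n}\,n(3/2)^{n-1}=n(3/4)^{n-1}.\qquad∎$$

### A.2 Proofs for Section 4.1

Fix an attack by $i$, and let $H=N\setminus i$ be the honest sellers. Primes denote quantities in the induced game $w$. Since $u(R\mid i)=0$, members of $R$ add nothing to any coalition containing $i$. Thus, for $S\subseteq H$, $A\subseteq R$ and $j\in H$,
$$w(A\mid S)\le u(A\cup i\mid S)=v(i\mid S),\tag{2}$$
$$w(j\mid S\cup A)\ge u(j\mid S\cup A\cup i)=v(j\mid S\cup i).\tag{3}$$

**Lemma A.1.** Let $q_1,\dots,q_s\in R$ be distinct and let $S\subseteq H$. Suppose that $Q_t\subseteq H\cup R$ contains $S\cup\{q_1,\dots,q_{t-1}\}$ for each $t$. Then
$$\sum_{t\ge1}w(q_t\mid Q_t)\le v(i\mid S),\qquad \sum_{t\ge2}w(q_t\mid Q_t)\le v(i)-w(q_1).$$

**Proof.** Put $A=\{q_1,\dots,q_s\}$. By submodularity and telescoping, the first sum is at most $w(A\mid S)$ and the second is at most $w(A)-w(q_1)$. Apply (2). ∎

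**Lemma A.2.** We have $r'_j\ge r_j$ for all $j\in H$. If $r_i>0$, the draws in the two games can be coupled so that, almost surely, $P_i\subseteq P'_q$ for all $q\in R$.

**Proof.** In the minimum defining the novelty of $j$, the attack replaces $v(j\mid i)$ by the terms $w(j\mid q)$. These are no smaller by (3), so $r'_j\ge r_j$.

Choose $p\in R$ maximising $w(p)$. By (2), $w(p)\le v(i)$ and $r'_p\le r_i$. Every other $q\in R$ satisfies
$$X'_q\le w(q)+w(q\mid p)\le w(\{p,q\})\le v(i)\le X_i.$$

Now suppose $r_i>0$, so that $\{i\}$ is a replica class of $v$. The replica relation on $H$ is the same in both games. We may therefore give each honest seller the same draw in both, which ensures $X'_j\ge X_j$.

If the class of $p$ lies within $R$, give it the draw $U_i$. Otherwise $p$ has an honest replica and $r'_p=0$. In both cases $X'_p\le X_i$. Give all remaining classes fresh draws.

Since $r_i>0$, almost surely no honest seller has score exactly $X_i$. Every $j\in P_i$ then satisfies $X'_j\ge X_j>X_i\ge X'_q$ for all $q\in R$. ∎

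**Proof of Theorem 4.1.**

*Payout.* A class $C$ with predecessors $P_C$ receives $\theta(|C|)\,v(C\mid P_C)$ in each draw. The terms $v(C\mid P_C)$ sum to $v(N)$, and the null class contributes zero. The total therefore lies between $\theta(m)v(N)$ and $v(N)$. For optimality, apply Lemma 3.1 to the market $o_N$ with $|N|=m$.

*Robustness when $r_i>0$.* Use the coupling of Lemma A.2. Choose one attacking identity from each class that meets $R$, and list them in order as $q_1,\dots,q_s$. The whole class of $q_t$ receives at most $w(q_t\mid P'_{q_t})$, since $\theta\le1$. Lemma A.1 with $S=P_i$ bounds the attacker's total by $v(i\mid P_i)$. Its expectation is $\psi_i(v)$, because $m_i=1$.

*Robustness when $r_i=0$.* If $v(i)=0$, every attacking identity is null. Otherwise, some $j\in H$ has $v(i\mid j)=0$. By (2), every $q\in R$ has $w(q\mid j)=0$, and hence
$$X'_q=w(q)\le v(i)\le v(j)\le X'_j.$$
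If $w(q)<v(j)$, then $j$ precedes $q$ and $q$ receives nothing. The remaining identities are exactly the replicas of $j$ in $R$. Suppose there are $t\ge1$ of them.

Then $v(i)=v(j)$, so $i$ is a replica of $j$ in $v$, and $m'_j=m_i-1+t$. Every class of $v$ now meets $H$, and we give the honest sellers the same draws in both games. The score of $j$ is unchanged, because $r_j=r'_j=0$. No honest score decreases, by Lemma A.2. Consequently $P_i=P_j\subseteq P'_j=P'_q$ for each of the $t$ identities. By submodularity and (2), together they receive at most
$$t\,2^{2-m_i-t}\,v(i\mid P_i)=\theta(t)\,2^{1-m_i}v(i\mid P_i)\le2^{1-m_i}v(i\mid P_i).$$
Taking expectations completes the proof. ∎

### A.3 Proof of Theorem 4.2

Since $v(i)-v(j)\le v(i\mid j)$, we have $v(i\mid j)\le c_{ij}\le(K+2)\,v(i\mid j)$. For $n\ge2$, it follows that
$$r_i\le c_i\le(K+2)r_i.\tag{4}$$
In particular, a seller with another replica has cap zero.

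**Bounds on payoffs (part 3).** Both $c_i$ and $v(i\mid P_i)$ are at least $v(i\mid N\setminus i)$. If $m_i=1$, capping only lowers the payment. If $m_i\ge2$, the capped payment is zero. Hence $\psi^K_i\le\psi_i\le v(i)$, which also proves budget-feasibility.

**Separated sellers (part 4).** The claim is trivial for null sellers. A non-null $\delta$-separated seller $i$ has $m_i=1$. Fix a draw and a seller $j\ne i$.

If $j\in P_i$, then $c_{ij}\ge v(i\mid j)\ge v(i\mid P_i)$. Otherwise,
$$v(j)\le X_j\le X_i\le v(i)+v(i\mid j),$$
so $v(j\mid i)=v(i\mid j)+v(j)-v(i)\le2v(i\mid j)$. Separation then gives $2v(i\mid j)\ge\delta v(i)$, and therefore $c_{ij}\ge(K\delta/2)\,v(i\mid P_i)$.

Thus $c_i\ge\min\{1,K\delta/2\}\,v(i\mid P_i)$ in every draw, which proves part 4. If the whole market is $\delta$-separated and $K\ge2/\delta$, no cap reduces a payment, and every draw distributes $v(N)$.

**Robustness (part 1).** Fix an attack and a draw in $w$. Let $q_1,\dots,q_s$ be the attacking identities in singleton classes, listed in order. The others receive zero, so the attacker's total is
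$$Z=\sum_{t=1}^s\min\{c'_{q_t},\,w(q_t\mid P'_{q_t})\}.$$
We claim that, in every draw,
$$Z\le c_i.\tag{5}$$
Assume $s\ge1$, put $q=q_1$, and fix $j\in H$.

*Case (i): $j\in P'_q$.* Lemma A.1 with $S=\{j\}$ gives $Z\le v(i\mid j)\le c_{ij}$.

*Case (ii): $j\notin P'_q$.* Here $v(j)\le X'_j\le X'_q\le w(q)+w(q\mid j)$, so the expression inside the bracket of $c'_{qj}$ is nonnegative. The second bound of Lemma A.1, followed by (2), gives
$$\begin{aligned}
Z&\le c'_{qj}+v(i)-w(q)\\
&=(K+1)\,w(q\mid j)+v(i)-v(j)\\
&\le(K+1)\,v(i\mid j)+v(i)-v(j)\ \le\ c_{ij}.
\end{aligned}$$

This proves (5). If $r_i>0$, Lemmas A.1 and A.2 also give $Z\le v(i\mid P_i)$ under the coupling, so $\mathbb EZ\le\psi^K_i(v)$. If $r_i=0$, then either $c_i=0$ by (4), or $n=1$ and $v(i)=0$. In both cases $Z=0$.

**Stability (part 2).** The case $n=1$ is immediate. Let $n\ge2$ and $\|v-\tilde v\|=\varepsilon$, with tildes denoting quantities in $\tilde v$. By symmetry, it suffices to bound $\psi_i^K(v)-\psi_i^K(\tilde v)$ from above. We may assume $r_i>0$, since otherwise $\psi^K_i(v)=0$.

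A seller with another replica has a deterministic score. Drawing an independent $U_j$ for every seller therefore gives the correct joint law of the scores in each game. Use the same draws in both. Marginal contributions, and hence novelties, differ by at most $2\varepsilon$. Thus
$$|X_j-\tilde X_j|\le3\varepsilon\quad\text{for all }j,\qquad|c_i-\tilde c_i|\le(2K+4)\varepsilon.$$

Condition on $(U_j)_{j\ne i}$ and define
$$F(x)=\min\big\{c_i,\ v\big(i\mid\{j\ne i:X_j\ge x\}\big)\big\}\in[0,c_i].$$
Ties with $X_i$ have probability zero, so $\psi_i^K(v)=\mathbb EF(X_i)$.

However ties are broken in $\tilde v$, every predecessor $j$ of $i$ has $\tilde X_j\ge\tilde X_i$, and hence $X_j\ge X_i-6\varepsilon$. Submodularity of $\tilde v$ and the bounds above give
$$\psi_i^K(\tilde v)\ge\mathbb EF(X_i-6\varepsilon)-(2K+4)\varepsilon.$$

Finally, $X_i$ is uniform on $[a,a+r_i]$, where $a=v(i)$. Averaging over $U_i$ and using (4),
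$$\mathbb E_{U_i}\big[F(X_i)-F(X_i-6\varepsilon)\big]
=\frac1{r_i}\left(\int_{a+r_i-6\varepsilon}^{a+r_i}F-\int_{a-6\varepsilon}^{a}F\right)
\le\frac{6\varepsilon c_i}{r_i}\le6(K+2)\varepsilon.$$
The two errors sum to $(8K+16)\varepsilon$. ∎

### A.4 Proofs of Theorems 4.3 and 4.4

**Proof of Theorem 4.3.** Let $v(S)=1$ for $|S|=1$ and $v(S)=1+\delta$ for $|S|\ge2$. This is a $\delta$-separated market game.

For part 1, take $2k$ sellers and let $R$ be either half of them. The merged game $v/R$ has $k+1$ players, and its nonempty coalitions have values in $\{1,1+\delta\}$. It is therefore within $\delta/2$ of the game in which every nonempty coalition is worth $1+\delta/2$. All players of that game are replicas. By (1), stability and Lemma 3.1,
$$\sum_{q\in R}\varphi_q(v)\le(1+\delta/2)2^{-k}+L\delta/2.$$
Adding the two halves gives $\rho(1+\delta)\le(2+\delta)2^{-k}+L\delta$. Let $k\to\infty$.

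For part 2, take three sellers. Efficiency and anonymity give each $(1+\delta)/3$. Comparing directly with three replicas worth $1+\delta/2$ yields
$$(1+\delta)/3\le(1+\delta/2)/4+L\delta/2,$$
so $L\ge1/(6\delta)$. ∎

**Proof of Theorem 4.4.** Let $u$ be a market game on $N\cup R$ with $\|f-u\|\le\varepsilon$. Let $v$ and $w$ be its restrictions to $N$ and $(N\setminus i)\cup R$. By the definition of $\Pi$ and the triangle inequality,
$$\|\Pi g-v\|\le2\varepsilon,\qquad\|\Pi g'-w\|\le2\varepsilon.$$

Let $v^+$ be the game on $N$ obtained from $u$ by merging $R\cup i$ into $i$. Submodularity gives $\|v^+-v\|\le u(R\mid i)\le\eta+2\varepsilon$. Moreover, $w/R$ arises from $v^+$ by an attack with one identity, which stands for $R$. Merging does not increase distances between games, so
$$\begin{aligned}
\sum_{q\in R}\varphi_q(\Pi g')&\le\varphi_i\big((\Pi g')/R\big)&&\text{by (1)}\\
&\le\varphi_i(w/R)+2L\varepsilon&&\text{by stability}\\
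&\le\varphi_i(v^+)+2L\varepsilon&&\text{by robustness}\\
&\le\varphi_i(\Pi g)+L(6\varepsilon+\eta)&&\text{by stability.}\qquad∎
\end{aligned}$$

### A.5 Proof of Theorem 4.5

**Part 1.** The game has $v(1)=kb+\sigma$, $v(2)=b+\sigma$ and $v(\{1,2\})=(k+1)b+\sigma$. Represent it as a coverage game with one shared item of weight $\sigma$ and $k+1$ exclusive items of weight $b$.

Seller 1 can submit $k$ identities, each holding the shared item and a different one of its exclusive items. The induced market has $k+1$ symmetric sellers and is $\frac b{b+\sigma}$-separated, so each receives $b+\sigma/(k+1)$. Robustness requires $\varphi_1\ge k\big(b+\sigma/(k+1)\big)$, and budget-feasibility gives the bound on $\varphi_2$. Under $\chi$, seller 2 arrives first with probability $1/(k+1)$, so it receives exactly this bound.

**Part 2.** Set $K=2/\delta$, $M=\tau^{-1}\ln(1/\gamma)$ and $h(x)=x\min\{1,x/\tau\}$. Independently of the scores, draw independent exponential times $T_j$ with rates $h(\ell_j)$. Rate zero means $T_j=\infty$.

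Call the sellers in $E=\{j:T_j\le M\}$ *early*. Pay an early seller its marginal contribution on arrival. Pay any other seller $\min\{c_i,v(i\mid E\cup P_i)\}$. The solution concept is the expected payment. A seller with another replica is never early and receives zero.

*Payout.* Order the early sellers by arrival and then the remaining classes by score. Payments are at most the marginal contributions along this order, which proves budget-feasibility. In a $\delta$-separated market, A.3 gives $v(i\mid E\cup P_i)\le v(i\mid P_i)\le c_i$, so the payments sum to $v(N)$.

*Closeness to $\chi$.* If all $\ell_j\ge\tau$, the rates equal $\ell_j$. Each seller is then early with probability at least $1-\gamma$, in which case it receives its payment under $\chi$. All payments lie in $[0,1]$, so the expectations differ by at most $\gamma$.

*Robustness.* By (3), $\ell'_j\ge\ell_j$ for $j\in H$. Lemma A.1 with $S=H$ gives $\sum_{q\in R}\ell'_q\le\ell_i$. Since $h(x)/x$ is nondecreasing,
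$$\sum_{q\in R}h(\ell'_q)\le h(\ell_i).$$
The minimum of independent exponential times is exponential with the sum of their rates. We can therefore couple the times so that $T'_j\le T_j$ for all $j\in H$ and $\min_qT'_q\ge T_i$.

If $i$ is early, the honest sellers who arrive before it precede all its identities. Lemma A.1 then bounds their total by the honest payment of $i$.

If $i$ is not early, none of its identities is early, and $E\subseteq E'$. Their payments are at most those under $\psi^K$, so their total is at most $c_i$ by (5), and is zero if $r_i=0$. If $r_i>0$, couple the scores as in Lemma A.2. Lemma A.1 with $S=E\cup P_i$ also bounds the total by $v(i\mid E\cup P_i)$, as required.

*Stability.* Let $\|v-\tilde v\|=\varepsilon$. The function $h$ is continuous and piecewise differentiable with $h'(x)\le2x/\tau$. Hence $|h(x)-h(y)|\le|x-y|(x+y)/\tau$. Submodularity gives $\sum_j\ell_j\le v(N)\le1$, and likewise for $\tilde v$. Since $|\ell_j-\tilde\ell_j|\le2\varepsilon$,
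$$\sum_j|h(\ell_j)-h(\tilde\ell_j)|\le4\varepsilon/\tau.$$

Realise each pair of arrival times as the first points of two Poisson processes that share a process of the smaller rate. The arrivals up to time $M$ then agree in both games, except with probability at most $4M\varepsilon/\tau$.

Condition on arrivals that agree. An early seller's payment changes by at most $2\varepsilon$. For any other seller, the stability proof in A.3 applies with $E$ added to the conditioning set in $F$, and bounds the expected change by $(8K+16)\varepsilon$. Payments lie in $[0,1]$, so the stability constant is at most
$$8K+16+4M/\tau=16+16/\delta+4\tau^{-2}\ln(1/\gamma).\qquad∎$$
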